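\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm{F}}}

\title{An Elementary Proof of the Tail-Energy Selector Guarantee\\ for Clipped Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantile tail-energy surrogate (QTES) of He and Yan selects the clipping level of a covariance estimator from heavy-tailed data. Their proof of its finite-sample guarantee rests on a matrix empirical Bernstein inequality. We give a one-page proof that uses no matrix concentration theory and does not analyze the empirical variance. It consists of two applications of Markov's inequality, one to the exponential of a smoothed Euclidean norm and one to a product over blocks. The estimator, assumptions, constants, and confidence level are unchanged. The error bounds come out in the Frobenius norm, so they imply the original operator-norm bounds.
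\end{abstract}

\section{Introduction}

The subject of this paper is one theorem: the guarantee of \citet[Theorem~3]{heyan} for their QTES rule. We keep their procedure exactly as it is and ask how little is needed to prove the guarantee. The answer is a short argument that quotes no concentration theorem.

Radial clipping protects a covariance estimate from large observations. At radius $\tau\ge0$, it replaces the contribution $zz^\top$ of an observation $z$ by
\[
T_\tau(z):=\min\{1,\tau^2/\|z\|_2^2\}\,zz^\top,\qquad T_\tau(0):=0.
\]
QTES chooses the radius by minimizing a score with two terms: a variance certificate, and an estimate of the mean of the tail energy $y_\tau(z):=(\|z\|_2^2-\tau^2)_+$. The guarantee says that the score bounds the estimation error up to a remainder $\Delta_n$, and that the selected estimator satisfies an oracle inequality with remainder $2\Delta_n$.

Two observations shorten the proof. First, $\fnorm{zz^\top}=\|z\|_2^2$, so
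\begin{equation}\label{eq:clip}
\fnorm{T_\tau(z)}=\min\{\|z\|_2^2,\tau^2\},
\qquad
\fnorm{zz^\top-T_\tau(z)}=y_\tau(z).
\end{equation}
The clipped matrices can therefore be treated as bounded Euclidean vectors. Second, the tail-energy estimate is an \emph{upper} quantile of block means. With high probability it overshoots by at most $\Delta_n$, but undershoots by at most $\Delta_n/2$. Only the undershoot matters when the score is used to bound the error, so half of the remainder is free. That half, together with a lower-order term of the certificate, covers the whole fluctuation of the clipped average.

\paragraph{Related work and proof techniques.}
The only earlier proof we know is that of \citet{heyan}. It controls the fluctuation by the matrix empirical Bernstein inequality of \citet[Theorem~3.1]{wangramdas}. That inequality is obtained by applying the matrix Bennett--Bernstein inequality of \citet{tropp}, which rests on Lieb's concavity theorem, to both the sample mean and a paired variance estimator. The recent intrinsic-dimension version of \citet{martinez} uses the same matrix machinery. From He and Yan we retain the conditioning on the training fold, the idea of bounding the bias by the tail energy, and the final comparison of scores.

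Rank-one clipping for covariance estimation appears in \citet{weiminsker}. Norm-clipped vector means have been analyzed by combining a bias bound with dimension-free concentration; see \citet{catonigiulini}, \citet{cutkosky}, and \citet{whitehouse}. Our Lemma~\ref{lem:fluct} is a version, with loose constants, of the classical vector Bernstein inequality \citep{yurinskii,pinelis}. Its proof follows the idea, found in \citet{juditsky}, of tracking the increments of a smooth substitute for the norm. Lemma~\ref{lem:quant} is an asymmetric median-of-means bound \citep[compare][Section~4.1]{devroye}, proved with a product of quadratic factors in the manner of \citet{catoni}. We claim no priority for these two tools. The new step is to use the asymmetry of the quantile to bypass the variance certificate.

\paragraph{Contributions.}
\begin{itemize}
\item We prove the QTES guarantee in full from Jensen's and Markov's inequalities.
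\item The same proof gives the error bounds in the Frobenius norm. It also allows the matrix certificate to be replaced by a smaller penalty that depends on the data only through the clipping radii.
\end{itemize}

\paragraph{Data model.}
The observations $Z_1,\dots,Z_n$ are independent copies of a centered random vector $Z\in\R^d$. The target is $\Sigma:=\E ZZ^\top$, and the moment assumption is
\begin{equation}\label{eq:L4}
M_4:=(\E\|Z\|_2^4)^{1/4}<\infty.
\end{equation}

\paragraph{Notation.}
The operator and Frobenius norms are $\opnorm{\cdot}$ and $\fnorm{\cdot}$. The latter is the Euclidean norm of the entries, and $\opnorm{A}\le\fnorm{A}$. Logarithms are natural. We omit the labels ``raw'' and ``QTES'' from the symbols of He and Yan, and write $N,m,s$ for their $n_1,m_{\mathrm{blocks}},s_\star$.

\section{Method and Main Results}

We recall the QTES construction in two parts and state one lemma for each. Section~\ref{sec:clip} concerns the clipped averages, and Section~\ref{sec:tail} the block quantile. The guarantee appears in Section~\ref{sec:main}, and Section~\ref{sec:rates} explains why Euclidean concentration suffices for it. All proofs are in Appendices~\ref{app:ingredients} and~\ref{app:main}.

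\subsection{Cross-fitted clipping}\label{sec:clip}

Choose two disjoint index sets $I_1,I_2$ of size $N:=2\lfloor n/4\rfloor$, independently of the data. Given $\rho>1$ and $\delta\in(0,1)$, put
\[
\cG:=\{0.3\rho^{-j}:j=0,1,\dots\}\cap\big[\min\{1/4,1/N\},\,0.3\big],
\qquad
\alpha:=\frac{\delta}{8|\cG|},
\qquad
L:=\log\frac1\alpha.
\]
For $k\in\{1,2\}$ and $\gamma\in\cG$, the radius $\tau_k(\gamma)$ is the $(N-\lfloor\gamma N\rfloor)$-th smallest norm in the other fold $I_{3-k}$. The candidate estimators are
\[
\hat\Sigma_k(\gamma):=\frac1N\sum_{i\in I_k}T_{\tau_k(\gamma)}(Z_i),
\qquad
\hat\Sigma(\gamma):=\frac{\hat\Sigma_1(\gamma)+\hat\Sigma_2(\gamma)}2.
\]

To define the certificate, list the matrices $T_{\tau_k(\gamma)}(Z_i)/\tau_k(\gamma)^2$, $i\in I_k$, as $A_1,\dots,A_N$, taking them to be zero if the radius is zero. Let $V_k^\star(\gamma):=N^{-1}\sum_{j=1}^{N/2}(A_{2j-1}-A_{2j})^2$. With $L_1:=\log\frac{Nd}{(N-1)\alpha}$ and $L_2:=\log\frac{2Nd}{\alpha}$, set
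\begin{align*}
\Psi_k(\gamma)&:=\tau_k(\gamma)^2\left[\frac{L_1}{3N}
+\sqrt{\frac{2\opnorm{V_k^\star(\gamma)}L_1}{N}}
+\Big(\sqrt{\tfrac53}+1\Big)\frac{\sqrt{L_1L_2}}{N}\right],\\
\overline\Psi(\gamma)&:=\max_{\gamma'\in\cG,\ \gamma'\ge\gamma}\frac{\Psi_1(\gamma')+\Psi_2(\gamma')}2.
\end{align*}
Since $L_1,L_2\ge L$, the last term in the bracket is at least $2L/N$. Hence
\begin{equation}\label{eq:floor}
\overline\Psi(\gamma)\ \ge\ \Phi(\gamma):=\big(\tau_1(\gamma)^2+\tau_2(\gamma)^2\big)\frac LN.
\end{equation}
This deterministic inequality is the only property of the certificate that we use. The fluctuation is handled by the following lemma.

\begin{lemma}[Fluctuation of a bounded average]\label{lem:fluct}
Let $X_1,\dots,X_N$ be independent centered random vectors in a Euclidean space, with $\|X_i\|\le a$ and $\E\|X_i\|^2\le v$, where $a>0$. For every $t>0$,
\[
\Pbb\left(\Big\|\frac1N\sum_{i=1}^NX_i\Big\|>\frac{at}{N}+\frac{3v}{2a}\right)\le e^{1-t}.
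\]
\end{lemma}

\subsection{Tail-energy score}\label{sec:tail}

The second term of the score estimates the mean tail energy. Write $\beta(\tau):=\E y_\tau(Z)$ for deterministic $\tau$, and let
\[
b(\gamma):=\frac{\beta(\tau_1(\gamma))+\beta(\tau_2(\gamma))}2.
\]
The estimate uses $m$ blocks in each fold, subject to the block-feasibility condition
\begin{equation}\label{eq:feasible}
m:=\lceil4L\rceil\le N.
\end{equation}
For each $(k,\gamma)$, divide $I_k$ at random, independently of the data, into $m$ blocks that are as equal in size as possible. Every block has at least $s:=\lfloor N/m\rfloor\ge1$ elements. Average $y_{\tau_k(\gamma)}(Z_i)$ over each block, and let $\widehat b_k(\gamma)$ be the $85\%$ quantile of these averages, meaning the $\lceil0.85m\rceil$-th smallest. The score is
\[
\widehat S(\gamma):=\overline\Psi(\gamma)+\widehat b(\gamma),
\qquad\text{where}\quad
\widehat b(\gamma):=\frac{\widehat b_1(\gamma)+\widehat b_2(\gamma)}2,
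\]
and QTES selects any minimizer $\hat\gamma$ of $\widehat S$ on $\cG$.

The next lemma controls both deviations of the quantile on a single event. The factor $1/2$ in its lower bound is what leaves room for the fluctuation.

\begin{lemma}[Asymmetric quantile bound]\label{lem:quant}
Let $\mu\in\R$ and $\Delta>0$, and let $U_1,\dots,U_m$ be independent real random variables with $\E(U_j-\mu)^2\le\Delta^2/100$. With probability at least $1-e^{-m/4}$, their $\lceil0.85m\rceil$-th smallest value $q$ satisfies
\[
-\Delta/2\le q-\mu\le\Delta.
\]
\end{lemma}

\subsection{Main result}\label{sec:main}

The two lemmas yield the guarantee with the remainder of He and Yan,
\[
\Delta_n:=10M_4^2s^{-1/2}.
\]

\begin{theorem}[QTES guarantee in the Frobenius norm]\label{thm:main}
Under \eqref{eq:L4} and \eqref{eq:feasible}, there is an event of probability at least $1-\delta$ on which
\begin{equation}\label{eq:uniform}
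|\widehat b(\gamma)-b(\gamma)|\le\Delta_n,
\qquad
\fnorm{\hat\Sigma(\gamma)-\Sigma}\le\widehat S(\gamma)+\Delta_n
\qquad\text{for every }\gamma\in\cG,
\end{equation}
and
\begin{equation}\label{eq:oracle}
\fnorm{\hat\Sigma(\hat\gamma)-\Sigma}
\le\min_{\gamma\in\cG}\big\{\overline\Psi(\gamma)+b(\gamma)\big\}+2\Delta_n.
\end{equation}
In particular, the same bounds hold with $\opnorm{\cdot}$ in place of $\fnorm{\cdot}$.
\end{theorem}

The operator-norm statement is exactly Theorem~3 of \citet{heyan}. Because the proof sees the certificate only through \eqref{eq:floor}, it covers other penalties too.

\begin{corollary}[Selection with a general penalty]\label{cor:penalty}
The event in Theorem~\ref{thm:main} can be chosen so that the following also holds on it. If $p:\cG\to\R$ satisfies $p\ge\Phi$, and $\hat\gamma_p$ minimizes $p+\widehat b$, then
\[
\max\Big\{\fnorm{\hat\Sigma(\hat\gamma_p)-\Sigma},\ p(\hat\gamma_p)+b(\hat\gamma_p)\Big\}
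\le\min_{\gamma\in\cG}\{p(\gamma)+b(\gamma)\}+2\Delta_n.
\]
The penalty $p$ may depend on the data.
\end{corollary}

Taking $p=\overline\Psi$ recovers the near-optimality of the selected grid point \citep[Corollary~4]{heyan}. Taking $p=\Phi$ gives a selector computed from the sample norms alone, with an error bound no larger than \eqref{eq:oracle}.

\subsection{Relation to optimal rates}\label{sec:rates}

Treating matrices as vectors is usually too wasteful for operator-norm estimation. Here it is affordable because of the size of the remainder. Since $N\ge ms\ge4Ls$,
\[
\Delta_n\ge20M_4^2\sqrt{L/N}.
\]
By \eqref{eq:clip}, the root-mean-square Frobenius fluctuation of a clipped average is at most $M_4^2/\sqrt N$ at every radius. Thus the remainder is already of Frobenius size. He and Yan point out that it exceeds the optimal operator-norm rate by roughly the square root of the effective rank. Our proof leaves that gap as it is.

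\section{Discussion and conclusion}

The QTES guarantee depends on three features of the procedure: each radius is chosen without looking at the fold it clips, the penalty is at least $\Phi$, and the block quantile seldom falls far below the mean. The paired variance estimator, the factor $\log d$, the suffix maximum, and the geometric form of the grid play no role.

The original proof passes through a separate statement, that $\overline\Psi$ alone bounds the operator-norm fluctuation \citep[Theorem~1]{heyan}. We neither use nor reprove it. That statement, and matrix concentration generally, may well be needed for a guarantee with a remainder of smaller order. Likewise, Corollary~\ref{cor:penalty} compares upper bounds only, and does not show that the penalty $\Phi$ performs better in practice.

\appendix

\section{Proofs of the Fluctuation and Quantile Ingredients}\label{app:ingredients}

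Each lemma is one application of Markov's inequality.

\subsection{Proof of Lemma~\ref{lem:fluct}}

\begin{proof}
Replacing $X_i$ by $X_i/a$ and $v$ by $v/a^2$, we may assume $a=1$. The function $f(x):=\sqrt{1+\|x\|^2}$ is $1$-Lipschitz, being the norm of $(1,x)$. So for fixed $x$, the increment $\xi:=f(x+X_i)-f(x)$ satisfies $|\xi|\le\|X_i\|\le1$. Since $\E X_i=0$ and $f\ge1$, Jensen's inequality gives
\[
\E\xi\le\sqrt{f(x)^2+v}-f(x)\le v/2.
\]
As $e^u\le1+u+u^2$ for $|u|\le1$, it follows that $\E e^\xi\le1+3v/2\le e^{3v/2}$.

Let $S_i:=X_1+\dots+X_i$, with $S_0=0$. Conditioning on $S_{i-1}=x$ gives $\E e^{f(S_i)}\le e^{3v/2}\,\E e^{f(S_{i-1})}$. Therefore
\[
\E e^{\|S_N\|}\le\E e^{f(S_N)}\le e^{1+3Nv/2},
\]
and Markov's inequality yields $\Pbb(\|S_N\|>t+3Nv/2)\le e^{1-t}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:quant}}

\begin{proof}
Consider
\[
W:=\prod_{j=1}^m\Big(1+\frac{15(U_j-\mu)^2}{\Delta^2}\Big).
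\]
Every factor is at least $1$, and $\E W\le1.15^m\le e^{0.15m}$ by independence. If $q>\mu+\Delta$, at least $0.15m$ factors exceed $16$. If $q<\mu-\Delta/2$, at least $0.85m$ factors exceed $4$. In both cases $W\ge16^{0.15m}$. By Markov's inequality this has probability at most $(e/16)^{0.15m}\le e^{-m/4}$, because $0.15(\log16-1)>0.26$.
\end{proof}

\section{Proofs of the Selector Guarantees}\label{app:main}

We apply the lemmas to one fold and one grid point, and then average over the folds.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
If $M_4=0$, all quantities in the statement vanish almost surely, so assume $M_4>0$. Fix $(k,\gamma)$, and condition on the split, the data in the other fold, and the block partition. Then $\tau:=\tau_k(\gamma)$ is a constant, and the $Z_i$, $i\in I_k$, are independent copies of $Z$.

Since $0\le y_\tau(Z)\le\|Z\|_2^2$, the independent block averages have mean $\beta(\tau)$ and variance at most $M_4^4/s=\Delta_n^2/100$. By Lemma~\ref{lem:quant}, except with probability at most $e^{-m/4}\le\alpha$,
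\begin{equation}\label{eq:quant}
-\Delta_n/2\le\widehat b_k(\gamma)-\beta(\tau)\le\Delta_n.
\end{equation}

Let $\Sigma_\tau:=\E T_\tau(Z)$ and $X_i:=T_\tau(Z_i)-\Sigma_\tau$. By \eqref{eq:clip},
\[
\fnorm{\Sigma-\Sigma_\tau}\le\beta(\tau),
\qquad
\fnorm{X_i}\le2\tau^2,
\qquad
\E\fnorm{X_i}^2\le\E\fnorm{T_\tau(Z)}^2\le M_4^4.
\]
Apply Lemma~\ref{lem:fluct} with $a=2\tau^2+M_4^2\sqrt s$, $v=M_4^4$, and $t=L$, and use $N\ge ms\ge4Ls$. Except with probability at most $e\alpha$,
\begin{equation}\label{eq:fluct}
\fnorm{\hat\Sigma_k(\gamma)-\Sigma_\tau}
\le\frac{2\tau^2L}{N}+\Big(\frac14+\frac32\Big)\frac{M_4^2}{\sqrt s}
\le\frac{2\tau^2L}{N}+\frac{\Delta_n}2.
\end{equation}
When \eqref{eq:quant} and \eqref{eq:fluct} both hold,
\begin{equation}\label{eq:fold}
\fnorm{\hat\Sigma_k(\gamma)-\Sigma}
\le\frac{2\tau^2L}{N}+\frac{\Delta_n}2+\beta(\tau)
\le\frac{2\tau^2L}{N}+\widehat b_k(\gamma)+\Delta_n.
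\end{equation}

Remove the conditioning and take a union bound. Then \eqref{eq:quant} and \eqref{eq:fold} hold for all $(k,\gamma)$, except with probability at most $2|\cG|(1+e)\alpha<\delta$. Averaging them over $k$ gives
\begin{equation}\label{eq:average}
|\widehat b(\gamma)-b(\gamma)|\le\Delta_n,
\qquad
\fnorm{\hat\Sigma(\gamma)-\Sigma}\le\Phi(\gamma)+\widehat b(\gamma)+\Delta_n
\qquad(\gamma\in\cG).
\end{equation}
By \eqref{eq:floor}, this implies \eqref{eq:uniform}. Finally, for every $\gamma\in\cG$,
\[
\fnorm{\hat\Sigma(\hat\gamma)-\Sigma}
\le\widehat S(\hat\gamma)+\Delta_n
\le\widehat S(\gamma)+\Delta_n
\le\overline\Psi(\gamma)+b(\gamma)+2\Delta_n,
\]
which is \eqref{eq:oracle}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:penalty}}

\begin{proof}
Take the event \eqref{eq:average}, which also holds almost surely when $M_4=0$. On it, both terms in the maximum are at most $p(\hat\gamma_p)+\widehat b(\hat\gamma_p)+\Delta_n$. For every $\gamma\in\cG$, this is at most $p(\gamma)+\widehat b(\gamma)+\Delta_n\le p(\gamma)+b(\gamma)+2\Delta_n$.
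\end{proof}

\end{document}
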